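# The best colour of Gaussian noise for threshold data: the optimal exponent in random design regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

A detector reports only whether a subthreshold signal plus noise exceeds a fixed level. With white noise, a signal of Hölder smoothness $\beta$ can be estimated from $n$ such bits with mean integrated squared error of order $n^{-2\beta/(2\beta+1)}$. We ask how much can be gained by colouring the noise. The noise may be any centered stationary Gaussian sequence. Its spectrum is known and may depend on $n$, but its realization is not observed. For independent uniform design points we bound the minimax risk from below and from above in terms of the spectrum. The best rate over all spectra is $n^{-4\beta/(4\beta+1)}$, up to logarithms, if $\beta\ge1/2$, and $n^{-2\beta/(\beta+1)}$ if $\beta<1/2$. For equally spaced time points and $\beta\ge1$ we show that the exponent $4\beta/(4\beta+1)$ is attainable too, without proving that it is optimal there. For twice differentiable signals the classical exponent $4/5$ thus improves to $8/9$ in both designs.

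*Keywords:* binary data, coloured noise, Fisher information, minimax rate, stochastic resonance.

## 1 Introduction

A signal which stays below the threshold of a detector leaves no trace unless noise is added. The theory of stochastic resonance asks which noise serves this purpose best. Usually only the amplitude is varied, but the spectrum, or colour, has long been of interest as well. Hänggi et al. (1993) asked whether coloured noise can improve the effect in bistable systems, and Nozaki et al. (1999) compared several colours in sensory neurons. Such studies treat particular families of spectra. We optimize over all of them.

The statistical formulation is due to Müller (2000). One observes
$$X_i=\mathbf 1(s(t_i)+\epsilon_i>a),\qquad i=1,\dots,n,$$
where $a$ is the threshold and $s<a$ is an unknown smooth signal. For $t_i=i/n$ and independent noise of known distribution, she estimates $s$ by a transformed kernel estimator. With two derivatives, the mean squared error is of order $n^{-4/5}$, and the noise amplitude affects the constant. Reconstruction from the signs of noisy samples was studied earlier by Masry (1981). Greenwood et al. (1999) treat constant signals, and a recent multiscale approach is in arXiv:2510.20828. The noise is independent in these papers. Dabeer and Masry (2008) allow dependent noise for a finite-dimensional parameter. With a *known* deterministic dither much higher accuracy is possible (Cvetković et al., 2007). Here the observer knows only the law of the noise.

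We show that the colour affects the rate of convergence, and we determine the best exponent. For our main result the $t_i$ are independent and uniform, while the noise is stationary in the index $i$. This describes an experiment in which stimuli are presented in random order to a cell whose noise is correlated in time.

Two effects compete. Suppose that the noise has about $K$ degrees of freedom during the experiment. If $K$ is small, the bits reveal the noise to accuracy about $K/n$, and most of it can be cancelled. This helps in estimating the *shape* of $a-s$. On the other hand, the bits do not change if $a-s$ and the noise are multiplied by the same positive number. The *scale* of $a-s$ must therefore be calibrated against the known variance of the noise, and this requires many degrees of freedom. We define $K$ for every spectrum and prove that, up to logarithms, no estimator has a risk of smaller order than
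$$\Big(\frac K{n^2}\Big)^{2\beta/(2\beta+1)}+\frac1K+n^{-2\beta/(\beta+1)}.$$
Band-limited noise attains this bound, again up to logarithms, over the whole range $1\le K\le n$. For $\beta\ge1/2$ the minimum is of order $n^{-4\beta/(4\beta+1)}$. The best colour thus has the same effect on the exponent as doubling the smoothness of the signal.

The difficult part is the first term of the lower bound. For fully observed responses with dependent Gaussian errors and random design, minimax rates were obtained by Yang (2001), under conditions on the covariance. Our bound cannot be inherited from that experiment. We allow spectral gaps and singular spectra, for which the full data carry infinite Fisher information. The bound must come from the thresholding itself, and the likelihood is an $n$-dimensional orthant probability. We control its information by a leave-one-out argument in the spirit of the cavity method (Mézard et al., 1987).

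Section 2 contains the model and the notation. Section 3 gives the risk bounds and the optimal exponent. In Section 4 we return to Müller's equally spaced time points, where we use a different noise. Section 5 describes the resulting resonance in the correlation time and lists what remains open. Two lemmas are proved in the Appendix.

## 2 Signals and Noise Spectra

It is convenient to work with the gap $u=a-s$. Fix $\beta,L>0$ and $0<u_-<u_+$, and put $\ell=\lceil\beta\rceil-1$. Let $\mathcal U$ be the class of functions $u:[0,1]\to[u_-,u_+]$ with
$$|u^{(\ell)}(t)-u^{(\ell)}(t')|\le L|t-t'|^{\beta-\ell}.$$
We write $u_0=(u_-+u_+)/2$ and $\alpha=2\beta/(2\beta+1)$.

The noise is a centered stationary Gaussian sequence with
$$\operatorname{Cov}(\epsilon_i,\epsilon_{i+k})=\sigma^2r(k)=\int_{[-\pi,\pi]}\cos(k\lambda)\,\mu(d\lambda),\qquad r(0)=1.$$
The spectral measure $\mu$ is any finite symmetric measure and may depend on $n$. Except in Section 4, the points $t_1,\dots,t_n$ are independent, uniform on $[0,1]$, and independent of the noise. We observe $t_i$ and $X_i=\mathbf 1(\epsilon_i>u(t_i))$. The minimax risk is
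$$R_n(\mu)=\inf_{\hat u}\sup_{u\in\mathcal U}E\|\hat u-u\|^2,$$
with the norm of $L_2[0,1]$. Estimators may be randomized and may use $\mu$. We can assume that they take values in $[u_-,u_+]$, so the loss is bounded.

Divide the spectrum into the $n$ bands $(k-1)\pi/n\le|\lambda|<k\pi/n$, the last one including $\pm\pi$. Let $m_1\ge\dots\ge m_n$ be their $\mu$-masses in decreasing order. The *effective number of frequencies* is
$$K=\min_{1\le J\le n}\Big\{J+n\Big(\sum_{k>J}m_k\Big)^{1/2}\Big\}.$$
It counts the $J$ strongest bands, plus roughly the number of bits which the remaining noise can flip. We have $1\le K\le n$, and we put $\theta=K/n$. We also need
$$B_n=\min\Big\{\operatorname{Var}\sum_{i=1}^nc_i\epsilon_i:\ \sum_{i=1}^nc_i=1\Big\},\qquad V_n=\frac1n\sum_{|k|<n}|r(k)|.$$

The letters $c,C$ denote positive constants which depend only on $\beta,L,u_-,u_+$ and, in upper bounds for the risk, on $\sigma$. All statements are for $n\ge n_0$, where $n_0$ depends on the same quantities only.

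We will often use the following fact. A centered normal density is at most $1/y$ at a point $y>0$, whatever the variance. Hence every centered normal variable $\xi$ satisfies
$$P(|\xi-y|\le x)\le Cx\qquad\text{for all }x>0,\ y\ge u_-.\tag{1}$$

## 3 Minimax Risk and Optimal Spectrum

The first lemma gives the two properties of $K$ that we need. Let $\Sigma$ be the covariance matrix of $\epsilon=(\epsilon_1,\dots,\epsilon_n)$. Inequalities between matrices refer to the positive semidefinite order.

**Lemma 3.1** *(a) Let $\sigma^2\le n^4$. Then $\epsilon=\epsilon'+\epsilon''$ with independent centered Gaussian vectors $\epsilon',\epsilon''$, where $\epsilon'$ lies in a fixed subspace of dimension at most $CK\log n$, and the standard deviations $\sigma_i$ of $\epsilon''_i$ satisfy $\sum_i\sigma_i\le CK$.*

*(b) Let $K\ge2$. Then there is a matrix $\Gamma_0$, with all diagonal entries equal to $\theta^2/4$, such that $0\le\Gamma_0\le\Sigma$ and $\Gamma_0\le C\theta I$.*

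The second lemma is the key to the lower bound. The matrix $\Gamma_0$ may have a large kernel. Nevertheless, it limits the information about the individual thresholds almost as white noise with standard deviation $\theta$ would.

**Lemma 3.2** *Let $\Gamma=\Gamma_0+n^{-8}I$ with $\Gamma_0$ as in Lemma 3.1(b). Let $\zeta\sim N(0,\Gamma)$, let $\epsilon^\circ$ be a centered Gaussian vector, and let $\zeta,\epsilon^\circ,t_1,\dots,t_n$ be independent. Suppose that $u:[0,1]\to[u_-,u_+]$ and $D\subset[0,1]$ satisfy*
$$P(t_i\in D,\ u(t_i)\in dy)\le C\,dy.\tag{2}$$
*Put $w_i=u(t_i)-\epsilon_i^\circ$ and $X_i=\mathbf 1(\zeta_i>w_i)$. Let $P_w(x)$ be the probability of $X=x$ for fixed $w$, and let $S_i=\partial\log P_w(X)/\partial w_i$. Then*
$$\sum_{i=1}^nE\big(S_i^2\,\mathbf 1(t_i\in D)\big)\le\frac{Cn(\log n)^{3/2}}{\theta}.$$

We can now state the main result.

**Theorem 3.3** *Let the design points be independent and uniform.*

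*(a) For every spectral measure $\mu$,*
$$R_n(\mu)\ge c\Big\{\Big(\frac{K}{n^2(\log n)^{3/2}}\Big)^{\alpha}+\frac1{K\log n}+\min(1,B_n)+n^{-2\beta/(\beta+1)}\Big\}.\tag{3}$$

*(b) Fix $\sigma>0$. For every $\mu$ with total mass $\sigma^2$,*
$$R_n(\mu)\le C\Big\{\Big(\frac{K(\log n)^2}{n^2}\Big)^{\alpha}+V_n+n^{-2\beta/(\beta+1)}\Big\}.\tag{4}$$

*(c) If $\beta\ge1/2$, then*
$$c(\log n)^{-5/4}\,n^{-4\beta/(4\beta+1)}\le\inf_\mu R_n(\mu)\le C\Big(\frac{\log n}n\Big)^{4\beta/(4\beta+1)}.$$
*If $\beta<1/2$, then $\inf_\mu R_n(\mu)$ is of exact order $n^{-2\beta/(\beta+1)}$.*

**Proof of (a).** We treat the four terms separately, beginning with the last. For the two-point method and Assouad's lemma see Tsybakov (2009, Chapter 2). Let $\chi\not\equiv0$ be a smooth function with compact support in $(0,1)$ and $0\le\chi\le1$.

*The fourth term.* Take $h^{-1}=\lceil n^{1/(\beta+1)}\rceil$ and consider the functions
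$$u_0+c_0h^\beta\sum_{k=1}^{1/h}\vartheta_k\,\chi(t/h-k+1),\qquad\vartheta_k\in\{0,1\}.$$
For small $c_0$ they belong to $\mathcal U$. Changing one $\vartheta_k$ changes $X_i$ only if $t_i$ lies in the $k$-th cell and $|\epsilon_i-u_0|\le c_0h^\beta$. By (1), the total variation distance between neighbours is at most $Cc_0nh^{1+\beta}\le1/2$. Assouad's lemma gives $R_n\ge ch^{2\beta}$.

*The third term.* Let $B_n>0$. Even without thresholding, the Kullback–Leibler divergence between the constant gaps $u_0$ and $u_0+\delta$ is only $\delta^2/(2B_n)$. Take $\delta^2=c\min(1,B_n)$.

*The second term (scale).* If $\sigma^2>n^4$, then with probability $1-O(1/n)$ no $\epsilon_i$ lies in $[u_-,u_+]$. On this event the data do not depend on $u$, so $R_n\ge c$.

Otherwise use Lemma 3.1(a) and compare the constant gaps $u_0/b$ for $b=1$ and $b=1+\delta\le2$. The data are then $\mathbf 1(b\epsilon_i>u_0)$. Put
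$$A=\{i:|b\epsilon_i'-u_0|\le8\sigma_i\sqrt{\log n}\},\qquad W=\big(b\epsilon',\,(b\epsilon''_i)_{i\in A}\big).$$
With probability $1-O(1/n)$ we have $b|\epsilon''_i|\le8\sigma_i\sqrt{\log n}$ for all $i$. On this event $X$ is a function of $W$, and the function does not depend on $b$.

Multiplying a centered Gaussian vector of rank $d$ by $1+\delta$ produces a divergence of at most $Cd\delta^2$. The set $A$ is determined by the first component of $W$, and $E|A|\le CK\sqrt{\log n}$ by (1). By the chain rule, the divergence between the two laws of $W$ is at most $C\delta^2K\log n$. Take $\delta^2=c/(K\log n)$ with $c$ small. Then the two laws of the data have total variation distance at most $1/2$, and $R_n\ge c\delta^2$.

*The first term (shape).* We may assume $K\ge2$, since otherwise the second term dominates. Add independent $N(0,n^{-8})$ variables to the noise. By (1), this changes the data with probability $O(n^{-3})$. It therefore changes the risk by $O(n^{-3})$, which is negligible against the first term of (3). The new noise can be written as $\zeta+\epsilon^\circ$, as in Lemma 3.2, with $\epsilon^\circ\sim N(0,\Sigma-\Gamma_0)$. We reveal $\epsilon^\circ$ to the observer, which can only decrease the risk.

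Lemma 3.2 bounds only the diagonal of the information matrix for $w$. We remove the other entries by using a family of gaps under which $u(t_i)$ always has the same distribution.

Let $m$ be a large integer and $h=1/(3m)$. The intervals $[(k-1)h,kh]$, $k\le m$, and their mirror images about $1/2$ are called cells. Their union is $D=[0,1/3]\cup[2/3,1]$. Define a function $U$, symmetric about $1/2$, as follows.

- If $\beta\ge1$, let $U=u_0+c_1U_1$, where $U_1$ is a fixed smooth symmetric function with $U_1(z)=z$ on $[0,1/3]$.
- If $\beta<1$, let $U(z)=u_0+c_1\big(z+h^\beta\operatorname{dist}(z/h,2\mathbf Z)\big)$ for $z\le1/2$.

In both cases $U$ is linear on each cell, with absolute slope of exact order $h^{\min(\beta,1)-1}$. The image under $U$ of Lebesgue measure on $D$ has a bounded density. For $\beta<1$ this holds because each level is attained in $O(h^{\beta-1})$ cells.

Let $\psi_k$ be symmetric about $1/2$, with
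$$\psi_k(z)=c_2h^{\max(\beta,1)}\chi(z/h-k+1)\qquad\text{for }z\le1/2.$$
For $\vartheta\in[-1,1]^m$ put
$$T_\vartheta(z)=z+\sum_{k=1}^m\vartheta_k\psi_k(z),\qquad u_\vartheta=U\circ T_\vartheta^{-1}.$$
For small $c_2$ we have $1/2\le T_\vartheta'\le3/2$, and $T_\vartheta$ maps each cell onto itself. Both $T_\vartheta$ and its inverse are bounded in the Hölder norm of order $\max(\beta,1)$, uniformly in $h$ and $\vartheta$. Hence $u_\vartheta\in\mathcal U$ for small $c_1$, and $u_\vartheta$ satisfies (2).

At a point $t=T_\vartheta(z)$ of the $k$-th cell,
$$|T_\vartheta^{-1}(t)-T_{\vartheta'}^{-1}(t)|\ge\tfrac23|\vartheta_k-\vartheta_k'|\,\psi_k(z).$$
It follows that
$$\|u_\vartheta-u_{\vartheta'}\|^2\ge ch^{2\beta+1}|\vartheta-\vartheta'|^2.\tag{5}$$

The derivative of $u_\vartheta(t)$ with respect to $\vartheta_k$ is
$$g_k(t)=-U'(z)\psi_k(z)/T_\vartheta'(z),\qquad z=T_\vartheta^{-1}(t).$$
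The $g_k$ have disjoint supports, so $\sum_kg_k^2\le Ch^{2\beta}\mathbf 1_D$. For bounded measurable $F$,
$$\int_0^1g_k(t)F(u_\vartheta(t))\,dt=-\int_0^1U'(z)\psi_k(z)F(U(z))\,dz=0,$$
because the last integrand is antisymmetric about $1/2$. Thus $E(g_k(t_i)\mid u_\vartheta(t_i))=0$.

The score for $\vartheta_k$ is $\sum_ig_k(t_i)S_i$. Condition on $\zeta$, $\epsilon^\circ$ and all the values $u_\vartheta(t_i)$. Then the $S_i$ are fixed, and the $g_k(t_i)$, $i\le n$, are independent and centered. The cross terms vanish, and Lemma 3.2 shows that the Fisher informations $I_k(\vartheta)$ satisfy
$$\sum_kI_k(\vartheta)=\sum_iE\Big(S_i^2\sum_kg_k(t_i)^2\Big)\le\frac{Ch^{2\beta}n(\log n)^{3/2}}\theta.$$
Choose $m=\lceil(n(\log n)^{3/2}/\theta)^{1/(2\beta+1)}\rceil$. The right side is then at most $Cm$.

Give the $\vartheta_k$ independent priors with density $\cos^2(\pi x/2)$ on $[-1,1]$. The van Trees inequality (Gill and Levit, 1995) states that every estimator satisfies
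$$E(\hat\vartheta_k-\vartheta_k)^2\ge\big(EI_k(\vartheta)+\pi^2\big)^{-1}.$$
By convexity, $E|\hat\vartheta-\vartheta|^2\ge cm$. Given $\hat u$, let $u_{\hat\vartheta}$ be a nearest member of the family. Then (5) yields
$$E\|\hat u-u_\vartheta\|^2\ge\tfrac14E\|u_{\hat\vartheta}-u_\vartheta\|^2\ge ch^{2\beta}.$$
This is the first term of (3).

**Proof of (b).** The function $p=\Phi(-u/\sigma)$ lies in a fixed Hölder ball of order $\beta$, and its values lie in a fixed compact subinterval of $(0,1)$. As in Müller (2000), it suffices to estimate $p$, clip the estimate to this interval, and transform back. We use half of the data to predict the bits, and the predictions then serve as control variates in the other half.

Write $X_i(t)=\mathbf 1(\epsilon_i>u(t))$. Assign each index, independently and with probability $1/2$, to a training set. Let $\mathcal V$ be the set of the remaining indices, and $N=|\mathcal V|$.

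*Prediction.* Put $x=n^{-\beta/(\beta+1)}$. Let $f$ range over an $x$-net of $\mathcal U$ in the supremum norm. Its logarithmic size can be taken to be at most $Cx^{-1/\beta}=Cnx$ (Kolmogorov and Tikhomirov, 1961). Let $z$ range over a Euclidean $1/n$-net of the ball of radius $n^2$ in the subspace of Lemma 3.1(a). Its logarithmic size is at most $CK(\log n)^2$.

A pair $(f,z)$ predicts $X_i(t)$ by $\mathbf 1(z_i>f(t))$. Its error is
$$e(f,z)=\frac1n\sum_{i=1}^n\int_0^1\big|X_i(t)-\mathbf 1(z_i>f(t))\big|\,dt.$$
Choose $f$ nearest to $u$ and $z$ nearest to $\epsilon'$. Outside an event of probability $O(1/n)$, a wrong prediction then requires
$$|\epsilon_i-u(t)|\le4\sigma_i\sqrt{\log n}+x+1/n.$$
By (1), therefore, $E\min e(f,z)\le C(\theta\sqrt{\log n}+x)$.

Let $T(f,z)$ be the number of wrongly predicted training observations, and let $(\hat f,\hat z)$ minimize it. Given $\epsilon$, each $T(f,z)$ is a sum of independent Bernoulli variables with total mean $ne(f,z)/2$. Hence
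$$E\big(\exp\{ne(f,z)/4-T(f,z)\}\mid\epsilon\big)\le1.$$
By Jensen's inequality, the expected maximum of $ne/4-T$ is at most the logarithm of the number of pairs. Since $E(T(\hat f,\hat z)\mid\epsilon)\le(n/2)\min e$, we obtain
$$Ee(\hat f,\hat z)\le Ce_n,\qquad e_n=\theta(\log n)^2+x.\tag{6}$$

*Smoothing.* Put $\hat X_i(t)=\mathbf 1(\hat z_i>\hat f(t))$ and $\Delta_i(t)=X_i(t)-\hat X_i(t)$. For $i\in\mathcal V$ we can compute
$$Y_i=X_i-\hat X_i(t_i)+\frac1N\sum_{j\in\mathcal V}\hat X_j(t_i).$$
If bars denote averages of the functions $X_j(\cdot)$ and $\Delta_j(\cdot)$ over $j\in\mathcal V$, then
$$Y_i=\bar X(t_i)+(\Delta_i-\bar\Delta)(t_i).$$

Let $\hat p$ be the least squares fit to the $(t_i,Y_i)$ by piecewise polynomials of degree $\ell$ on $m=\lceil(n/e_n)^{1/(2\beta+1)}\rceil$ equal intervals. Note that $m\le Cn^{1/(\beta+1)}$. Let $b(t)$ be the vector of the orthonormal piecewise Legendre polynomials, so that $|b(t)|^2\le Cm$. The empirical Gram matrix is block diagonal, with blocks of fixed size. By Bernstein's inequality, outside an event of probability $O(n^{-2})$ we have $N\ge n/4$ and the Gram matrix is at least $I/2$.

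Let $p^*$ be a piecewise polynomial within $Cm^{-\beta}$ of $p$. Outside the exceptional event,
$$\|\hat p-p^*\|^2\le\frac CN\sum_{i\in\mathcal V}(\bar X-p^*)(t_i)^2+C\Big|\frac1N\sum_{i\in\mathcal V}b(t_i)(\Delta_i-\bar\Delta)(t_i)\Big|^2.$$
Condition on the noise, on a split with $N\ge n/4$, and on the training points. The first term has mean $C\|\bar X-p^*\|^2$. The sum in the second term has independent summands, and its mean is zero because $\sum_{i\in\mathcal V}(\Delta_i-\bar\Delta)\equiv0$. The second term therefore has mean at most
$$\frac{Cm}{N^2}\sum_{i\in\mathcal V}\|\Delta_i\|^2\le\frac{Cm}{n}\,e(\hat f,\hat z).$$

Functions of two jointly normal variables are no more correlated, in absolute value, than the variables themselves. Hence $E\|\bar X-p\|^2\le CV_n$ for every such split. Together with (6), the risk is at most
$$C(m^{-2\beta}+V_n+me_n/n+n^{-2}).$$
This gives (4), since $(x/n)^\alpha=n^{-2\beta/(\beta+1)}$.

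**Proof of (c).** With $y=K\log n$, the first two terms of (3) are
$$\big(y\,n^{-2}(\log n)^{-5/2}\big)^\alpha+1/y\ge\big(n^2(\log n)^{5/2}\big)^{-2\beta/(4\beta+1)}.$$
Together with the fourth term, this gives the lower bounds.

For the upper bounds let $1\le\tau\le n$, and let $\mu$ have the triangular probability density on $[-1/\tau,1/\tau]$. Then
$$r(k)=\Big(\frac{\sin(k/(2\tau))}{k/(2\tau)}\Big)^2,\qquad K\le\frac{Cn}\tau,\qquad V_n\le\frac{C\tau}n.\tag{7}$$
Take $\tau=n(\log n/n)^{4\beta/(4\beta+1)}$. The first two terms of (4) are then $O((\log n/n)^{4\beta/(4\beta+1)})$. The third term is of larger order exactly if $\beta<1/2$. □

The first term of (3) is the usual nonparametric rate for $n^2/K$ observations. The second is the parametric rate for $K$ observations. Up to logarithms, the effective sample sizes for shape and for scale therefore have product at most $n^2$, whatever the spectrum. White noise makes both equal to $n$. Since the shape is the harder of the two to estimate, it pays to move away from this balance.

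## 4 Equally Spaced Time Points

Now let $t_i=i/n$, as in Müller (2000). The proof of (4) used the randomness of the design and no longer applies. We obtain the same exponent with spectral lines and a weak white component. The lines sweep the signal across the threshold, and the white component calibrates their unknown amplitudes.

**Theorem 4.1** *Let $t_i=i/n$ and $\beta\ge1$. There are centered stationary Gaussian noises, depending on $n$ and with bounded variances, and estimators $\hat u$ such that*
$$\sup_{u\in\mathcal U}E\|\hat u-u\|^2\le C(\log n/n)^{4\beta/(4\beta+1)}.$$

**Proof.** Put $M=\lceil6\log n\rceil$, $N=\lfloor n/M\rfloor$ and $\eta=N^{-1/(4\beta+1)}$. Let $q$ be the smallest even integer above $\eta^{-1-\beta}$. Consider the stationary Gaussian sequence
$$A\cos(2\pi j/q+\omega)+\eta\xi_j.$$
Here the $\xi_j$ are independent standard normal variables, and $(A,\omega)$ are the polar coordinates of an independent centered isotropic normal vector. Choose the variance of this vector and a constant $A_+$ such that $P(2u_+\le A\le A_+)\ge0.9$. The noise $\epsilon$ is obtained by interleaving $M$ independent copies of the sequence, one on each residue class modulo $M$. It is again stationary and Gaussian.

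It suffices to construct, from one copy, an estimator which is within $C\eta^{2\beta}$ of $u$ with probability at least $0.8$. Indeed, by Hoeffding's inequality, more than half of the $M$ estimators then have this property, except with probability $1/n$. Following Nemirovsky and Yudin (1983), select the estimator around which the smallest ball contains more than half of them. It is within $3C\eta^{2\beta}$ of $u$, and the theorem follows.

So consider one copy, and condition on $\omega$ and on $A\in[2u_+,A_+]$. Put $v=u/A$ and $\rho=\eta/A$. Then $0\le v\le1/2$. The bits are independent with success probabilities
$$p_j=\Phi\big((\cos x_j-v_j)/\rho\big),$$
where $x_j=2\pi j/q+\omega$ and $v_j$ is the value of $v$ at the $j$-th time point of the copy.

*Phase averages.* Let $f(y)=\pi^{-1}(1-y^2)^{-1/2}\mathbf 1(|y|<1)$ be the density of the cosine of a uniform angle. For $y\in[0,1/2]$ define
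$$H(y,\rho)=\int\Phi\Big(\frac{z-y}\rho\Big)f(z)\,dz,\qquad k(y,\rho)=\int2\Phi(z)\Phi(-z)f(y+\rho z)\,dz.$$
Then $H$ and $\rho k$ are the averages over $x$ of $\Phi$ and of $2\Phi(1-\Phi)$, evaluated at $(\cos x-y)/\rho$.

The density $f$ is smooth and positive on $[-3/4,3/4]$. Its singularities contribute terms which, with their derivatives, are exponentially small as $\rho\to0$. Hence, uniformly for small $\rho$:

- $H$ has bounded $y$-derivatives of every order;
- $H$ and $k$ are Lipschitz in $(y,\rho)$;
- $-\partial_yH\ge c$ and $k\ge c$.

In particular, $p(t)=H(v(t),\rho)$ lies in a fixed Hölder ball of order $\beta$.

*Two statistics.* Form $m=\lfloor N/q\rfloor$ blocks of $q$ consecutive bits. The number $m$ is of exact order $\eta^{-3\beta}$. Since $\beta\ge1$, in block $b$ we have
$$v_j=v(b/m)+O(\eta^{3\beta}),\qquad\eta^{3\beta}\le\eta^{2\beta+1}.$$
Put $z_j=(\cos x_j-v(b/m))/\rho$. For each $y>0$, at most $C(qy+1)$ indices of the block satisfy $|\rho z_j|\le y$. So the block average of $\exp(-z_j^2/8)$ is $O(\eta)$.

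Consequently, replacing $v_j$ by $v(b/m)$ changes the block averages of $p_j$ and of $2p_j(1-p_j)$ by $O(\eta^{3\beta})$. After this replacement, each is the average of a smooth periodic function $\psi$ over a full grid of $q$ phases. It differs from the mean of $\psi$ by at most
$$Cq^{-2}\int_0^{2\pi}|\psi''|\le Cq^{-2}\eta^{-1}\le C\eta^{2\beta+1}.$$

The block means of the bits are thus independent, with expectations $p(b/m)+O(\eta^{2\beta+1})$ and variances $O(\eta/q)$. Let $\hat p$ be their local polynomial smoother of degree $\ell$ with bandwidth $h=\eta^2$. Since $mh\to\infty$, the standard bias and variance bounds (Tsybakov, 2009, Section 1.6) give
$$E\|\hat p-p\|^2\le C\Big(h^{2\beta}+\eta^{4\beta+2}+\frac\eta{qmh}\Big)\le C\eta^{4\beta}.\tag{8}$$

Next split the blocks into disjoint consecutive pairs, and let $\hat d$ be the fraction of pairs with unequal bits. A pair is unequal with probability
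$$p_j(1-p_j)+p_{j+1}(1-p_{j+1})+(p_j-p_{j+1})^2.$$
Here $|p_j-p_{j+1}|\le C\eta^\beta\exp(-z_j^2/8)$, so the last term has average $O(\eta^{2\beta+1})$. Also $\operatorname{Var}\hat d\le C\eta/N=C\eta^{4\beta+2}$. With $\bar k=\int_0^1k(v(t),\rho)\,dt$ we obtain
$$E(\hat d-\rho\bar k)^2\le C\eta^{4\beta+2}.\tag{9}$$

*Inversion.* For $\rho'\in[\eta/A_+,\eta/(2u_+)]$, let $\hat v_{\rho'}(t)$ be the point $y\in[0,1/2]$ for which $H(y,\rho')$ is nearest to $\hat p(t)$. Then
$$|\hat v_{\rho'}-v|\le C(|\hat p-p|+|\rho'-\rho|),$$
and therefore
$$G(\rho'):=\rho'\int_0^1k(\hat v_{\rho'}(t),\rho')\,dt=\rho'\bar k+O\big(\eta\|\hat p-p\|+\eta|\rho'-\rho|\big).$$
Let $\hat\rho$ minimize $|G(\rho')-\hat d|$. Comparison with $\rho'=\rho$ gives, for small $\eta$,
$$|\hat\rho-\rho|\le C\big(|\hat d-\rho\bar k|+\eta\|\hat p-p\|\big).$$
Set $\hat u=(\eta/\hat\rho)\,\hat v_{\hat\rho}$. By (8) and (9), its conditional risk is at most $C\eta^{4\beta}$. Markov's inequality gives the required probability. □

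## 5 Resonance in the Correlation Time

We return to the random design and evaluate Theorem 3.3 for some spectra of fixed variance. We write $\approx$ for equality up to constants and powers of $\log n$.

*Band-limited noise.* For the noise (7), each band has mass $O(\tau/n)$. Removing fewer than $cn/\tau$ bands leaves half of the mass, so $K$ is of exact order $n/\tau$. Hence, uniformly for $1\le\tau\le n$,
$$R_n\approx(n\tau)^{-2\beta/(2\beta+1)}+\frac\tau n+n^{-2\beta/(\beta+1)}.$$
The right side first decreases and then increases with the correlation time $\tau$. This is a resonance curve, and its parameter changes the exponent of the risk.

*Exponentially correlated noise.* The usual model of coloured noise has $r(k)=e^{-|k|/\tau}$. Let $1\le\tau\le n$. The spectral density is of exact order $\tau/(1+\tau^2\lambda^2)$. For $J\le n/2$ the mass outside the $J$ strongest bands is thus of order $\min(1,n/(\tau J))$, and $K$ is of order $n\tau^{-1/3}$. Moreover $V_n\le C\tau/n$, and
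$$B_n=\frac{\sigma^2(1+r(1))}{n(1-r(1))+2r(1)}$$
is of order $\tau/n$. Therefore
$$R_n\approx(n\tau^{1/3})^{-2\beta/(2\beta+1)}+\frac\tau n+n^{-2\beta/(\beta+1)}.$$
For $\beta\ge1/4$ the best exponent in this family is $8\beta/(8\beta+3)$.

*A fixed spectrum.* Suppose that $\mu$ does not depend on $n$ and has a nonzero absolutely continuous part. Then $\mu$ dominates a multiple of Lebesgue measure on a set of positive measure, and $K$ is of order $n$. By (3), the white noise exponent cannot be improved. This holds even if the spectrum has gaps, so that the unthresholded noise is perfectly predictable.

For $\beta=2$ the comparison is as follows, with logarithms omitted.

| Noise | Best correlation time | Minimax risk |
|---|---|---|
| white | – | $n^{-4/5}$ |
| exponentially correlated | $n^{3/19}$ | $n^{-16/19}$ |
| band-limited, as in (7) | $n^{1/9}$ | $n^{-8/9}$ |
| best stationary Gaussian | – | $n^{-8/9}$ |

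Some questions remain. We have not determined the exact power of the logarithm for $\beta\ge1/2$. The optimal noise and the estimators use $\beta$, and the search over nets in Section 3 is not a practical algorithm.

Finally, the optimal exponent for $t_i=i/n$ is not settled. The proofs of the last three terms of (3) apply to this design without change. With Theorem 4.1 they show that, for $\beta\ge1$, the exponent lies between $4\beta/(4\beta+1)$ and $1$. Our proof of the first term of (3) needs the random design.

## 6 Appendix

**Proof of Lemma 3.1.** Put $c_\lambda=(\cos j\lambda)_{j\le n}$ and $s_\lambda=(\sin j\lambda)_{j\le n}$. Then
$$\Sigma=\int(c_\lambda c_\lambda^\top+s_\lambda s_\lambda^\top)\,\mu(d\lambda),\qquad|c_\lambda|^2+|s_\lambda|^2=n.$$

(a) Let $J$ attain the minimum in the definition of $K$. Choose $q\le C\log n$ with $\pi^q/q!\le n^{-4}$. For each of the $J$ strongest bands, with lower endpoint $\omega\ge0$, take the vectors $(j^l\cos j\omega)_j$ and $(j^l\sin j\omega)_j$ for $0\le l<q$. Their span $\mathcal E$ has dimension at most $2qJ$.

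For $\lambda$ in such a band, expand $e^{\mathrm ij(|\lambda|-\omega)}$ in a Taylor series. Since $j(|\lambda|-\omega)\le\pi$, the squared distances of $c_\lambda$ and $s_\lambda$ from $\mathcal E$ add up to at most $n^{-7}$. Hence
$$E\operatorname{dist}(\epsilon,\mathcal E)^2\le n^{-7}\sigma^2+n\sum_{k>J}m_k\le2K^2/n.$$
The leading principal subspace of $\Sigma$ of the same dimension approximates $\epsilon$ at least as well. Let $\epsilon'$ be the projection of $\epsilon$ onto it. Then $\epsilon''=\epsilon-\epsilon'$ is independent of $\epsilon'$, and
$$\sum_i\sigma_i\le\Big(n\sum_i\sigma_i^2\Big)^{1/2}\le\sqrt2\,K.$$

(b) Take $J=\lfloor K/2\rfloor\ge K/4$. The definition of $K$ gives $\sum_{k>J}m_k\ge\theta^2/4$. It follows that
$$\sum_k\min(m_k,\theta/n)\ge\theta^2/4.$$
Indeed, the first $J$ terms suffice if $m_J\ge\theta/n$, and the remaining terms suffice otherwise.

By reducing $\mu$ on each band we therefore obtain a symmetric measure $\mu_0\le\mu$ of total mass $\theta^2/4$ whose band masses are at most $\theta/n$. Let $\Gamma_0$ be its covariance matrix. Only the bound on the norm remains to be shown, and we use the argument of the large sieve. For $x\in\mathbf R^n$ put $P(\lambda)=\sum_jx_je^{\mathrm ij\lambda}$. Then $|P|$ is even, and
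$$x^\top\Gamma_0x=\int|P|^2d\mu_0\le\frac\theta n\sum_{\text{bands}}\sup|P|^2\le\frac\theta n\int_0^\pi\Big(\frac n\pi|P|^2+2|P||P'|\Big)\le C\theta|x|^2,$$
by the Cauchy–Schwarz inequality and Parseval's identity. □

**Proof of Lemma 3.2.** Let $\gamma=\theta^2/4+n^{-8}$ be the diagonal entry of $\Gamma$. Since $1/n\le\theta\le1$, we have
$$\theta^2/4\le\gamma\le\theta^2,\qquad n^{-8}I\le\Gamma\le C\theta I.$$
Let $d_j=|\zeta_j-w_j|$ be the distance from the threshold. By (1),
$$P(d_j\le x)\le Cx.\tag{10}$$

*Step 1: side information.* The bits confine $\zeta$ to an orthant. We smooth its walls by revealing the distances approximately. Let $q=\lceil\log n\rceil$. Let $G_1,\dots,G_n$ be independent Gamma variables with shape $2q$ and scale $1$, independent of everything else, and put $Z_j=G_j/d_j$.

Let $\mathcal G_i$ be the $\sigma$-field generated by $\epsilon^\circ$ and by $(t_j,X_j,Z_j)$ for $j\ne i$. Given $\mathcal G_i$, the vector $\zeta$ has density
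$$g(z)\ \propto\ \exp\big(-\tfrac12z^\top\Gamma^{-1}z\big)\prod_{j\ne i}\big(d_j(z)\big)_+^{2q}\,e^{-Z_jd_j(z)},\qquad d_j(z)=(2X_j-1)(z_j-w_j).$$
This density is twice continuously differentiable, and it and its derivatives have Gaussian tails. Let $f_i$ and $F_i$ be the density and the distribution function of its $i$-th marginal, and put $\mathcal I_i=\int(f_i')^2/f_i$.

*Step 2: reduction to $\mathcal I_i$.* The point $t_i$ is independent of $(\mathcal G_i,\zeta)$. Given $\mathcal G_i$ and $t_i$, the bit $X_i$ is zero with probability $F_i(w_i)$. With the side information, the score for $w_i$ is therefore $f_i(w_i)/F_i(w_i)$ if $X_i=0$, and $-f_i(w_i)/(1-F_i(w_i))$ if $X_i=1$. The score $S_i$ is its conditional expectation given the design, $\epsilon^\circ$ and $X$. Jensen's inequality and (2) yield
$$E\big(S_i^2\,\mathbf 1(t_i\in D)\big)\le C\,E\int\frac{f_i^2}{F_i(1-F_i)}.$$
By the Cauchy–Schwarz inequality,
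$$f_i(y)=\int\big(\mathbf 1(z\le y)-F_i(y)\big)f_i'(z)\,dz\le\big(\mathcal I_i\,F_i(y)(1-F_i(y))\big)^{1/2}.$$
Since $\int f_i\,(F_i(1-F_i))^{-1/2}=\pi$, we arrive at
$$E\big(S_i^2\,\mathbf 1(t_i\in D)\big)\le C\,E\,\mathcal I_i^{1/2}.\tag{11}$$

*Step 3: reduction to a quadratic form.* Let $v\in\mathbf R^n$ be $\mathcal G_i$-measurable with $v_i=1$. Integrating the directional derivative $\partial_vg$ over all coordinates but the $i$-th gives $f_i'$. By the Cauchy–Schwarz inequality, and because $\int\partial_v^2g=0$,
$$\mathcal I_i\le\int\frac{(\partial_vg)^2}g=-\int g\,\partial_v^2\log g=v^\top\Gamma^{-1}v+2q\sum_{j\ne i}v_j^2\,E(d_j^{-2}\mid\mathcal G_i).$$
Define
$$\kappa_j=\frac{Z_j^2}{2q},\qquad M=\max\Big(1,\ \max_j\frac{(2q)^2}{G_j^2}\Big),\qquad Q_i=\min_{v:\,v_i=1}\Big(v^\top\Gamma^{-1}v+\sum_{j\ne i}\kappa_jv_j^2\Big).$$
We have $2q/d_j^2\le M\kappa_j$, and the minimizing $v$ is $\mathcal G_i$-measurable. Hence
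$$\mathcal I_i\le E(M\mid\mathcal G_i)\,Q_i.$$
Note that $1\le1/\gamma\le Q_i\le(\Gamma^{-1})_{ii}\le n^8$.

From $EG_j^{-q}\le q^{-q}$ we get $EM^{q/2}\le1+n2^q\le C^q$. Hölder's inequality with exponents $q$ and $q/(q-1)$ now gives
$$E\,\mathcal I_i^{1/2}\le C\big(n^{4/(q-1)}EQ_i^{1/2}\big)^{(q-1)/q}\le C\,EQ_i^{1/2}.\tag{12}$$

*Step 4: few of the $Q_i$ are large.* Let $\Lambda=\operatorname{diag}(\kappa_1,\dots,\kappa_n)$. For $x\ge1$ put
$$\Gamma_x=(\Gamma^{-1}+x^{-2}\Lambda)^{-1}\le\Gamma.$$
Since $\Gamma^{-1}+\Lambda\le x^2\Gamma_x^{-1}$, we have
$$Q_i\le x^2\min_{v:\,v_i=1}v^\top\Gamma_x^{-1}v=\frac{x^2}{(\Gamma_x)_{ii}}.$$
So $Q_i>2x^2/\gamma$ forces $(\Gamma-\Gamma_x)_{ii}>\gamma/2$. Consequently,
$$\#\{i:Q_i>2x^2/\gamma\}\le\frac2\gamma\operatorname{tr}(\Gamma-\Gamma_x).\tag{13}$$

Write $W=x^{-2}\Gamma^{1/2}\Lambda\Gamma^{1/2}=\sum_jW_j$, where $W_j\ge0$ has rank one and trace $\gamma\kappa_j/x^2$. Then
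$$\Gamma-\Gamma_x=\Gamma^{1/2}W(I+W)^{-1}\Gamma^{1/2}.$$
Using $\Gamma\le C\theta I$ and $(I+W)^{-1}\le(I+W_j)^{-1}$, we obtain
$$\operatorname{tr}(\Gamma-\Gamma_x)\le C\theta\sum_j\operatorname{tr}\big(W_j(I+W_j)^{-1}\big)\le C\theta\sum_j\min(1,\gamma\kappa_j/x^2).\tag{14}$$

By (10), $E\min(1,y^2/d_j^2)\le Cy$ for every $y>0$. Apply this conditionally on $G_j$, with $y=x^{-1}G_j(\gamma/(2q))^{1/2}$. As $EG_j=2q$, each summand on the right of (14) has mean at most $C(q\gamma)^{1/2}/x$. Combining this with (13) and $\gamma\ge\theta^2/4$ gives
$$\sum_iP\big(Q_i^{1/2}>x(2/\gamma)^{1/2}\big)\le\frac{Cn\sqrt q}x,\qquad x\ge1.$$
The probabilities vanish for $x>n^4$. Integration over $x$ yields
$$\sum_iEQ_i^{1/2}\le(2/\gamma)^{1/2}\,n\,(1+C\sqrt q\log n)\le\frac{Cn(\log n)^{3/2}}\theta.$$
Together with (11) and (12), this proves the lemma. □
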